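# Bottom-up Tokenisation is Suboptimal: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much compression is lost by describing a tokeniser as a sequence of merges. On text from any smoothed finite-state source, including uniformly random bits, the best *direct* tokeniser with $K$ subwords packs $\ln K-O(1)$ nats into each subword, while the best *bottom-up* tokeniser packs $\ln K-\Theta(\sqrt{\ln K})$. Matching an optimal vocabulary of size $K$ therefore takes $K\cdot e^{\Theta(\sqrt{\ln K})}$ optimally chosen merges.

## 1 Introduction

Whittington et al. (2024) distinguish two families of tokenisers. A **direct** tokeniser stores a vocabulary and splits its input into as few subwords as possible. A **bottom-up** tokeniser stores a sequence of merges and applies them in order. The second format is the one produced by byte pair encoding (BPE; Gage, 1994; Sennrich et al., 2016), and most language models use it. Whittington et al. prove that finding an optimal tokeniser in either family is NP-complete, and later work has studied how well these optima can be approximated.

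Such results measure the cost of searching a family imperfectly. They leave open a more basic question: what is the cost of the family itself? If merges can do essentially everything that vocabularies can, then better tokenisers only require better training algorithms. If they cannot, then some of BPE's inefficiency survives any amount of computation.

In this paper, we answer this question for random text, with matching bounds. The best sequence of $K$ merges loses $\Theta(\sqrt{\ln K})$ nats per subword against the best vocabulary of the same size (Theorem 1). Recovering this loss requires a vocabulary that is $e^{\Theta(\sqrt{\ln K})}$ times larger, a factor exceeding every power of $\ln K$. No adversarial dataset is involved: the law holds for coin flips and for every smoothed $n$-gram model. The loss comes from applying the merges in a fixed order, since it disappears when merges are only used to generate the vocabulary.

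The impossibility result rests on a fluctuation bound. On random bits, for instance, no merge sequence of any length can keep its subwords' lengths within $o(\sqrt L)$ of a target $L$ on average. The matching construction lets each finished subword signal to its neighbour where the next one should start. We also show that, on worst-case datasets, the number of merges needed becomes essentially quadratic (Theorem 2).

## 2 How to Compare Tokenisers?

We judge tokenisers by compression, and draw their input from a fixed source over an alphabet $\Sigma\supseteq\{0,1\}$.

**Definition 1.** A **finite-state source** has a finite set of hidden states and, for each $c\in\Sigma$, a non-negative matrix $P_c$ indexed by them. The sum $\sum_cP_c$ is stochastic and has a positive stationary distribution $\mu$. For $x=c_1\cdots c_\ell$, write
$$P_x=P_{c_1}\cdots P_{c_\ell},\qquad p(x)=\mu P_x\mathbf 1,\qquad \iota(x)=-\ln p(x).$$
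We call $\iota(x)$ the **information** of $x$. The source is **smoothed** if $p(x)>0$ for all $x$ and there is a constant $b$ with
$$|\iota(xy)-\iota(x)-\iota(y)|\le b\qquad\text{for all }x,y\in\Sigma^*.\tag{1}$$

This covers memoryless sources and Markov sources of any finite order, provided that all next-character probabilities are positive. It also covers hidden Markov models which have positive transition probabilities and can emit every character.

We fix such a source throughout, and all implicit constants may depend on it. Let $\mathbf C_n$ be a random string of $n$ characters and let $H=\lim_n\mathbb E\,\iota(\mathbf C_n)/n$ be the entropy rate. Let $\mathcal S_t$ be the set of non-empty strings with information at most $t$. We use four elementary facts.

- **(F1)** Information does not increase when passing to a substring. Adding a character at either end raises it by at most a constant $a_1\ge1$, by (1). Appending a character raises it by at least a constant $a_0>0$, as some other character has conditional probability at least $e^{-a_1}$.
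- **(F2)** The sum of $p(x)$ over strings with $\iota(x)\in[t,t+1]$ is at most $1+1/a_0$, as it is the expected number of such prefixes of a random text. Hence $|\mathcal S_t|=O(e^t)$, and $\sum_xp(x)e^{-\sigma|\iota(x)-t|}=O(1/\sigma)$ for all $t$ and $0<\sigma\le1$.
- **(F3)** We have $nH\le\mathbb E\,\iota(\mathbf C_n)\le nH+b$, by subadditivity of entropy, (1) and Fekete's lemma. Also, $H\ge a_0$.
- **(F4)** Conditioning on the characters before a position changes the probability of any event about the remaining characters by a factor in $[e^{-b},e^b]$.

**Definition 2.** The **yield** of a tokenisation function $\mathtt{tok}$ on texts of length $n$ is $nH/\,\mathbb E|\mathtt{tok}(\mathbf C_n)|$.

Yield counts nats per subword, so maximising it is the same as maximising compression.

## 3 Defining the Two Families

### 3.1 Direct Tokenisers

A vocabulary is a finite set $\mathcal S$ of non-empty strings with $\Sigma\subseteq\mathcal S$. The function $\mathtt{tok}_\to[\mathcal S]$ maps a string to a shortest sequence of subwords from $\mathcal S$ that concatenates to it. We write $Y_\to(K,n)$ for the best yield with $|\mathcal S|\le|\Sigma|+K$.

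### 3.2 Bottom-up Tokenisers

A **merge** $\langle u,v\rangle$ scans a subword-string from left to right and replaces each adjacent pair $u,v$ that it meets by $uv$. Given a sequence $\mathbf m$ of merges, $\mathtt{tok}_\uparrow[\mathbf m]$ starts from single characters and applies the merges in order. Its vocabulary consists of $\Sigma$ and the merges' results. We write $Y_\uparrow(K,n)$ for the best yield with $|\mathbf m|\le K$.

These are the two optimisation problems of Whittington et al. (2024) in the limit of abundant data. Indeed, there are finitely many ways to tokenise the strings in $\Sigma^n$. On a growing dataset of independent samples, the optimal number of subwords per string thus converges almost surely to $nH/Y_\to(K,n)$ or $nH/Y_\uparrow(K,n)$, respectively.

We need two properties of a merge sequence $\mathbf m$. A gap between two characters **survives** if no merge removes it. A subword-string is **canonical** if it is an output of $\mathtt{tok}_\uparrow[\mathbf m]$. The first property is known for BPE (Berglund and van der Merwe, 2023; Vieira et al., 2025).

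**Lemma 1.** *(i) If the gap between $x$ and $y$ survives in the run on $xy$, then after every merge this run is the concatenation of the runs on $x$ and on $y$. (ii) A string of two or more subwords is canonical if and only if each of its adjacent pairs is.*

The second says that a periodic string has only one tokenisation, wherever we start reading it. A string is **primitive** if it is not a power of a shorter string.

**Lemma 2.** *Let $x$ be primitive of length $\ell$, and number the gaps of $\cdots xxx\cdots$ consecutively. There is a non-empty set $\Gamma$ of residues modulo $\ell$ with the following property. Run $\mathbf m$ on any finite substring, and take a gap more than $2\ell|\mathbf m|$ characters from both ends.*

1. *If $|\Gamma|\ge2$, the gap survives if and only if its residue is in $\Gamma$.*
2. *If $|\Gamma|=1$, the gap survives only if its residue is in $\Gamma$. In this case, some rotation of $x$ is in the vocabulary.*

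We prove both lemmas, for arbitrary merge sequences, in App. A.

## 4 Closed Walks in Markov Chains

Our impossibility proof needs a general fact: a Markov chain whose consecutive states share little information must have many short closed walks.

**Lemma 3.** *Let $Q$ be a finite irreducible stochastic matrix with stationary distribution $\pi$. Let $I$ be the mutual information between consecutive states of the stationary chain, and put $R=e^{I+4}$. There is a $\theta\in[R^{-1/3},1]$ such that the following holds. For every positive cost function $\varphi$ on states, with mean $\kappa$ under $\pi$, the matrix $M(i,j)=Q(i,j)e^{-\varphi(j)}$ satisfies*
$$\sum_{k\ge2}\operatorname{tr}M^k\ \ge\ \frac{\theta}{2\kappa}-14R\theta^2 .$$

*Proof sketch.* The full proof is in App. B. We observe the chain only on transitions which carry little information; these have total probability at least $\theta/2$. The resulting return matrix has an eigenvalue within $2\kappa/\theta$ of one, which gives the first term. The squared moduli of all its eigenvalues sum to at most $2R\theta^2$, which limits how much the others can cancel. ∎

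Importantly, this bound does not depend on the number of states.

## 5 The Yield of an Optimal Direct Tokeniser

Our baseline is the classical one for variable-to-fixed length codes (Tunstall, 1967; Savari and Gallager, 1997). We include its short proof.

**Proposition 1.** *For large $K$ and all $n\ge n_0(K)$, we have $Y_\to(K,n)=\ln K+O(1)$.*

*Proof.* The tokenisations of the strings in $\Sigma^n$ form a prefix-free code over $\mathcal S$. Kraft's inequality and (F3) thus give $Y_\to\le\ln(K+|\Sigma|)$.

Conversely, by (F2) we can pick $\Lambda=\ln K-O(1)$ with $|\mathcal S_\Lambda|\le K$. Repeatedly cut off the longest prefix which lies in $\mathcal S_\Lambda$. All but the last of the $T$ resulting pieces have information above $\Lambda-a_1$. Hence $(T-1)(\Lambda-a_1-b)\le\iota(\mathbf C_n)$, and the claim follows by taking expectations. ∎

## 6 The Yield of Optimal Bottom-up Tokenisers

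We can now state our main result.

**Theorem 1.** *For every smoothed finite-state source there are constants $0<c<C$ such that, for all large $K$ and all $n\ge n_0(K)$,*
$$\ln K-C\sqrt{\ln K}\ \le\ Y_\uparrow(K,n)\ \le\ \ln K-c\sqrt{\ln K}.$$

*Proof.* The right-hand inequality is Lemma 5 in §6.1, and the left-hand one is Lemma 7 in §6.2. ∎

**Corollary 1.** *On sufficiently long texts, the least number of merges needed to match the best direct tokeniser with $K$ subwords is $K\cdot e^{\Theta(\sqrt{\ln K})}$. At equal vocabulary sizes, the optimal compressed lengths differ by a factor of $1+\Theta(1/\sqrt{\ln K})$.*

*Proof.* Apply Theorem 1 with $Ke^{(c/2)\sqrt{\ln K}}$, $Ke^{2C\sqrt{\ln K}}$ and $K$ merges, and compare each with Proposition 1. ∎

### 6.1 Every Merge Sequence Loses $\Omega(\sqrt{\ln K})$ Nats

An efficient tokeniser should give all of its subwords about the same information. We show that merges cannot do this. Given a target $\Lambda$, define a subword's **deviation** as
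$$d(v)=|\iota(v)-\Lambda|+2b .$$

**Lemma 4.** *There are constants $\varepsilon,\Lambda_0>0$, depending only on the source, such that the following holds. For every $\Lambda\ge\Lambda_0$ and every merge sequence $\mathbf m$ of any length,*
$$\mathbb E\sum_{v\in\mathtt{tok}_\uparrow[\mathbf m](\mathbf C_n)}d(v)\ \ge\ \varepsilon\sqrt\Lambda\;\mathbb E\big|\mathtt{tok}_\uparrow[\mathbf m](\mathbf C_n)\big|-C_{\mathbf m,\Lambda},$$
*where the sum counts repetitions and $C_{\mathbf m,\Lambda}$ does not depend on $n$.*

*Proof sketch.* The full proof is in App. C. Suppose that the mean deviation is $\delta$. By Lemma 1, canonical strings are the walks of a graph, which we turn into a Markov chain. Its consecutive states share only $\ln\delta+O(1)$ nats. By Lemma 3, closed walks of length about $\delta$ then have substantial weight.

A closed walk of length $k$, however, spells a periodic string with about $k\Lambda\pm k\delta$ nats per period. By Lemma 2, only an $O(1/\Lambda)$ fraction of this string's rotations arise from closed walks. Their total weight is thus $O(k\delta/\Lambda)$, which forces $\delta^2=\Omega(\Lambda)$. ∎

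With a bounded vocabulary, subwords far above the target are rare. The deviations must then fall below it.

**Lemma 5.** *For large $K$ and all $n\ge n_0(K)$, we have $Y_\uparrow(K,n)\le\ln K-\Omega(\sqrt{\ln K})$.*

*Proof.* Fix $\mathbf m$ with $|\mathbf m|\le K$. Let $\Lambda=\ln(K+|\Sigma|)$, and let $T$ be the expected number of subwords. Since $\max(t,0)\le\ln\Lambda+e^t/\Lambda$ for all $t$,
$$d(v)\le\Lambda-\iota(v)+2\ln\Lambda+2b+2e^{\iota(v)-\Lambda}/\Lambda .$$
Sum this over the output and take expectations. Each of the at most $e^\Lambda$ subwords $v$ is used at most $np(v)$ times on average, so the last term contributes at most $2n/\Lambda$. By (1) and (F3), the terms $\iota(v)$ add up to at least $nH-bT$. Lemma 4 now gives
$$n(H-2/\Lambda)\le\big(\Lambda-\varepsilon\sqrt\Lambda+2\ln\Lambda+3b\big)\,T+C_{\mathbf m,\Lambda}.$$
For large $n$, the yield is thus at most $\Lambda-\varepsilon\sqrt\Lambda+O(\ln\Lambda)$.

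Finally, $K$ merges only form subwords of length at most $2^K$, so they define finitely many tokenisation functions. One threshold $n_0(K)$ therefore serves them all. ∎

### 6.2 Some Merge Sequence Loses Only $O(\sqrt{\ln K})$ Nats

We first give a convenient way to program with merges. Fix a finite set $F$ of strings. We build a merge sequence incrementally, while keeping a table that assigns a **state** to each of its subwords. A **rule** looks at two subwords $u,v$ and their states. It says whether to join them and, if so, what state $uv$ receives.

To **apply** a rule, we go through the strings $w\in F$ by increasing length. If the current sequence tokenises $w$ as a pair $\langle u,v\rangle$ which the rule joins, we append this merge and record the state of $w$. Between rules, we may update the states in the table. The table is only used to build the sequence; the result is an ordinary bottom-up tokeniser.

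**Lemma 6.** *Applying any number of rules produces at most $|F|$ merges. After a rule is applied, no tokenised text contains adjacent subwords $u,v$ with $uv\in F$ which that rule would join.*

*Proof.* Once $w$ contributes a merge, it is tokenised as a single subword and never contributes again.

Now suppose that such a pair $u,v$ remains in some text. Both are shorter than $uv$, so both were already in place when $uv$ was examined. By Lemma 1, $uv$ was then tokenised as $\langle u,v\rangle$. This merge was therefore appended, and it would have consumed at least one of the two. ∎

We want to tile the text with subwords whose information is nearly $\ln K$. The difficulty is that each must start where its predecessor ends, although a subword learns about its neighbour only by merging with it. Our solution is to use *failed* merges as signals. Short subwords, called probes, absorb their left neighbours on a regular schedule. A probe that misses its turn must be next to a finished subword, and it starts growing into the next one.

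**Construction 1.** Choose $\Lambda=\ln K-O(1)$ with $|\mathcal S_\Lambda|\le K$, and let $F=\mathcal S_\Lambda$. Let $g=2^h$ be the largest power of two with $g^8\le\Lambda$, so that $g^4=\Theta(\sqrt\Lambda)$. The constants $\varepsilon_0,B_1,B_2$ are fixed in App. D.

*Probes.* The **marker** is the string $10^j$, where $j=O(\ln g)$ is least with $p(10^j)\le\varepsilon_0/g^2$. We apply two rules, in this order.

1. Join $10^i$, for $0\le i<j$, with a following subword $0$.
2. Join $u,v$ if $u$ begins with the marker, $|u|<g^2$, and $v$ does not begin with the marker.

The resulting subwords of length at least $g^2$ are **probes**; they are shorter than $2g^2$. All other subwords are **fillers**.

*Labels.* The rest of the construction runs in **ticks** $t=1,2,\dots$, grouped into **epochs** $r=1,\dots,h$. Epoch $r$ has $\tau_r=g^4/2^r$ ticks. Each string that can be a probe receives the following labels, all independently:

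- a uniformly random **phase** modulo $g^2$;
- for each epoch $r$, a **seed bit**, set with probability $q_r=B_2\,g^2/(\Lambda\tau_r)$.

A probe **rings** at the ticks congruent to its phase. Its **wait** at tick $t$ is the number of ticks, in $\{1,\dots,g^2\}$, until it next rings.

*Stops.* For a probe $x$ and a later probe $y$, let $w$ be the text from the start of $x$ up to the start of $y$. Put $\mathrm{room}(x,y)=\Lambda-g^4-\iota(w)$. We say that $y$ is in **zone** $i$ of $x$ if
$$\begin{cases}g^4/2^{i+1}<\mathrm{room}(x,y)\le g^4/2^i&\text{for }0\le i<h,\\[2pt] 0<\mathrm{room}(x,y)\le g^3&\text{for }i=h.\end{cases}$$
At tick $t$, probe $y$ is a **stop** for $x$ if it is in zone $h$, or if it is in a zone $i<h$ and has wait at most $B_12^i$.

*Ticks.* A subword's state records its **leader**, which is the leftmost probe it contains (if any), and the leader's offset. It also records a status: *small*, *hungry*, *growing* or *closed*. Initially all subwords are small. Each tick has three parts.

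1. **Feed.** Small subwords whose leader rings become hungry. Join $u,v$ whenever $v$ is hungry and $u$ is not closed. The result takes the status of $u$.
2. **Wake.** Subwords that are still hungry become growing. In the first tick of epoch $r$, so do small subwords whose leader has seed bit $r$ set; we call these **seeded**.
3. **Grow.** Join $u,v$ whenever $u$ is growing and $v$ is small, unless $v$ has a leader which is a stop for the leader of $u$. The result is growing. Afterwards, all growing subwords become closed.

Each rule only consults the two subwords and their states. By Lemma 6, the construction thus gives at most $K$ merges. Given access to $p$, they can be sampled in time polynomial in $K$.

**Lemma 7.** *For large $K$ and $n\ge\Lambda^4$, Construction 1 splits $\mathbf C_n$ into at most $nH/(\Lambda-O(\sqrt\Lambda))$ subwords in expectation. Hence $Y_\uparrow(K,n)\ge\ln K-O(\sqrt{\ln K})$.*

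*Proof sketch.* The full proof is in App. D. A growing subword stops within $O(\sqrt\Lambda)$ nats of $\Lambda$. This slack lets it choose among many probes, and the one it picks rings after $O(1)$ ticks on average. Each seed thus starts a front which lays down nearly full subwords at constant speed, for up to $\Theta(\sqrt\Lambda)$ ticks.

Consequently, one seed per $\Theta(\sqrt\Lambda)$ subwords suffices to cover the text. Later epochs seed more densely, to fill the rare remaining holes. Each collision between fronts wastes one subword, which again costs $O(\sqrt\Lambda)$ nats per subword overall. ∎

### 6.3 Other Settings

**Hybrid tokenisers.** Whittington et al. (2024) also consider generating a vocabulary by merges and then applying it directly. The vocabulary $\mathcal S_\Lambda$ of Proposition 1 is closed under prefixes, so it is generated by at most one merge per subword. Hybrid tokenisers therefore have optimal yield $\ln K+O(1)$. The loss in Theorem 1 is thus due to how merges are applied, and not to the need for intermediate subwords.

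**Entropy objectives.** Zouhar et al. (2023) score a tokeniser by the entropy of its subword frequencies. Let $f(v)$ be the expected count of $v$, normalised to sum to one, and let $Y$ be the yield. Put $\Lambda=\ln K$. Then
$$Y\ \le\ \mathrm{Ent}(f)\ \le\ (1+1/\Lambda)(Y+b)+\ln O(\Lambda).$$
The first bound holds because the outputs are prefix-free. The second is Gibbs' inequality with weights $p(v)e^{-\iota(v)/\Lambda}$, which sum to $O(\Lambda)$ by (F2), together with $\sum_vf(v)\iota(v)\le Y+b$. The largest unigram entropy that $K$ merges can reach is therefore also $\ln K-\Theta(\sqrt{\ln K})$. Rényi entropies of order above one are no larger.

**Pre-tokenisation.** Theorem 1 concerns merges acting on long, uncut text. If uniformly random text is first cut into blocks of $L$ characters, then Lemma 6 turns every block into one subword using $O(|\Sigma|^L)$ merges, and the loss vanishes. Several deployed tokenisers cut numbers into groups of digits in this way (Singh and Strouse, 2024). For large $L$, Lemma 4 shows that merges alone cannot imitate such a rule.

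**Worst-case datasets.** Without a source, Lemmas 2 and 6 show that the cost of merges is essentially quadratic when subwords are short. The proof is in App. E.

**Theorem 2.** *(i) For every vocabulary $\mathcal S$ with subwords of length at most $L$, some sequence of at most $3L^2|\mathcal S|^2$ merges compresses every string at least as well as $\mathtt{tok}_\to[\mathcal S]$. (ii) For infinitely many $K$, there are a binary dataset of size polynomial in $K$ and a vocabulary with $K$ added subwords, each of length $O(\ln K)$, whose compression takes $\Omega(K^2/\ln^2K)$ merges to match.*

## 7 Connections to Compression and Coding

Most theoretical work on tokenisation concerns the difficulty of optimising within one family. Both problems are NP-complete (Whittington et al., 2024) and APX-hard even on binary alphabets (Kastreva et al., 2025). Compressed length is hard to approximate within nearly linear factors (Kastreva et al., 2026; Ion et al., 2026; Baliga et al., 2026a), which motivates algorithms that enlarge the vocabulary (Bastan et al., 2026). Our bounds are unconditional, and concern the optima themselves.

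The closest comparison between families is due to Kozma and Voderholzer (2024). They give a string on which four merges save at most 11 symbols, but save 12 if they may skip occurrences. They also show that these two optima are always within a constant factor in symbols saved; Baliga et al. (2026b) determine BPE's exact worst-case ratio for this measure. Ion et al. (2026) note that the direct, hybrid and bottom-up optima are ordered. On Markov sources, Rajaraman et al. (2024) analyse particular tokenisers, including a variant of BPE, under unigram cross-entropy. To our knowledge, no earlier work separates *all* merge sequences from direct tokenisers on a random source, or determines their optimal redundancy.

In coding terms, a tokeniser is a variable-to-fixed length code. Tunstall codes lose $O(1)$ nats per phrase, and their redundancy is known precisely (Savari and Gallager, 1997; Drmota et al., 2010). Theorem 1 gives the order of the corresponding quantity for merge sequences.

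Several of our ingredients have classical antecedents. Counting the rotations of a periodic string is how comma-free codes are bounded (Golomb et al., 1958), and related counts bound the density of minimiser schemes (Kille et al., 2024). The last step of Lemma 3 is a positivity argument of the kind used for power sums (Montgomery, 1994). The increasing thresholds in Construction 1 follow the idea of the Cayley–Moser stopping problem (Moser, 1956).

## 8 Conclusion

We showed that optimal merge sequences lose $\Theta(\sqrt{\ln K})$ nats per subword on every smoothed finite-state source. This loss belongs to the format, so no training algorithm can remove it, although changing how the vocabulary is applied does.

Our results are asymptotic, and their constants depend on the source. They do not estimate the gap at today's vocabulary sizes, and better compression need not give better language models (Schmidt et al., 2024). We leave open the leading constant in Theorem 1, and whether the law extends to sources with forbidden strings or long-range dependence.

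## References

- K. Baliga, A. Xie, A. Byju. 2026a. Pair-merge tokenisation is hard to approximate on binary strings and strongly NP-hard on unary datasets. arXiv:2611.13568.
- K. Baliga, A. Xie, A. Byju. 2026b. Greedy BPE with replacement counts achieves the tight approximation ratio $(1-e^{-2})/2$. arXiv:2611.08671.
- A. Bastan, X. He, A. Pavan, N. V. Vinodchandran. 2026. Tokenization: Hardness and bicriteria approximation algorithms. arXiv:2611.15074.
- M. Berglund, B. van der Merwe. 2023. Formalizing BPE tokenization. *NCMA*.
- M. Drmota, Y. Reznik, W. Szpankowski. 2010. Tunstall code, Khodak variations, and random walks. *IEEE Trans. Inf. Theory* 56.
- P. Gage. 1994. A new algorithm for data compression. *C Users Journal* 12.
- S. Golomb, B. Gordon, L. Welch. 1958. Comma-free codes. *Canad. J. Math.* 10.
- A. R. Ion, R. Mateiu, A. Miclaus, A. Popa. 2026. How hard is tokenisation? Algorithms and complexity beyond NP-hardness. arXiv:2611.12348.
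- V. Kastreva, P. Whittington, D. Komm, T. Pimentel. 2025. Tokenisation over bounded alphabets is hard. arXiv:2511.15709.
- V. Kastreva, P. Whittington, D. Komm, T. Pimentel. 2026. Tokenisation is not in APX. arXiv:2611.34938.
- B. Kille, R. Groot Koerkamp, D. McAdams, A. Liu, T. Treangen. 2024. A near-tight lower bound on the density of forward sampling schemes. *Bioinformatics*.
- L. Kozma, J. Voderholzer. 2024. Theoretical analysis of byte-pair encoding. arXiv:2411.08671.
- H. Montgomery. 1994. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS.
- L. Moser. 1956. On a problem of Cayley. *Scripta Math.* 22.
- N. Rajaraman, J. Jiao, K. Ramchandran. 2024. Toward a theory of tokenization in LLMs. arXiv:2404.08335.
- S. Savari, R. Gallager. 1997. Generalized Tunstall codes for sources with memory. *IEEE Trans. Inf. Theory* 43.
- C. Schmidt et al. 2024. Tokenization is more than compression. *EMNLP*.
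- R. Sennrich, B. Haddow, A. Birch. 2016. Neural machine translation of rare words with subword units. *ACL*.
- A. Singh, DJ Strouse. 2024. Tokenization counts: The impact of tokenization on arithmetic in frontier LLMs. arXiv:2402.14903.
- B. Tunstall. 1967. *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology.
- T. Vieira et al. 2025. Language models over canonical byte-pair encodings. *ICML*. arXiv:2506.07956.
- P. Whittington, G. Bachmann, T. Pimentel. 2024. Tokenisation is NP-complete. arXiv:2412.15210.
- V. Zouhar et al. 2023. Tokenization and the noiseless channel. *ACL*.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* If a merge does not remove a gap, its scan enters the part after that gap at this part's first symbol. It therefore acts on the two parts separately. Induction over the merges gives (i), which implies the "only if" direction of (ii).

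For the converse, let all pairs $\langle u_i,u_{i+1}\rangle$ be canonical, and run $\mathbf m$ on $u_1\cdots u_k$. Suppose that a gap between some $u_i$ and $u_{i+1}$ is removed. Take the first merge that removes such a gap, and the leftmost such gap that it removes. Before this merge, $u_i$ and $u_{i+1}$ are split exactly as in the run on $u_iu_{i+1}$, and the scan enters $u_i$ at its first symbol. The merge thus removes the same gap in the run on $u_iu_{i+1}$, a contradiction. So all these gaps survive, and by (i) each $u_i$ ends as a single subword. ∎

*Proof of Lemma 2.* We use induction on $|\mathbf m|$, starting with the set of all residues. If $|\Gamma|=1$, the same set works after one more merge.

Otherwise, $\Gamma$ cuts $\cdots xxx\cdots$ into a periodic sequence of subwords shorter than $\ell$. These are not all equal, as $x$ is primitive. Each maximal run of equal subwords is therefore shorter than $\ell$ too.

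Whether the next merge removes a gap depends on the two subwords beside it and, if they are equal, on the parity of the number of subwords back to the start of their run. All of this is visible within $2\ell$ characters and depends only on the gap's residue. This defines the new set $\Gamma$. It is non-empty because a merge never removes two consecutive subword boundaries. If it is a singleton, a rotation of $x$ has become a subword. ∎

## B Proof of Lemma 3

The proof has three steps. We ① select a set of edges, ② bound the spectrum of their return matrix, and ③ sum its traces.

**Step ①: selecting edges.** Let $\pi_2(i,j)=\pi(i)Q(i,j)$. For an edge $(i,j)$ drawn from $\pi_2$, let $\xi=\ln\frac{\pi_2(i,j)}{\pi(i)\pi(j)}$. We have $\mathbb E\,\xi=I$ and $\mathbb E\max(-\xi,0)\le\mathbb E\,e^{-\xi}\le1$. Hence $\mathbb E\max(\xi,0)\le I+1$.

There is a $\theta\in[R^{-1/3},1]$ with $\Pr[\xi\le\ln(R\theta^3)]\ge\theta$. Otherwise, we would have
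$$\mathbb E\max(\xi,0)\ \ge\ \int_0^{\ln R}\Big(1-(e^t/R)^{1/3}\Big)\,dt\ >\ \ln R-3\ =\ I+1 .$$

Take the edges with $0<\pi_2(i,j)\le R\theta^3\pi(i)\pi(j)$. For each $i$, discard those leaving $i$ if their total mass is below $\theta\pi(i)/2$. The remaining set $E$ has mass $\theta'\ge\theta/2$. Let $\alpha(i)$ be the mass of $E$-edges leaving $i$, and $\beta(j)$ the mass of those entering $j$. Whenever $\alpha(i)>0$, we have $\pi(i)/\alpha(i)\le2/\theta$. Therefore,
$$\sum_{(i,j)\in E}\frac{\pi_2(i,j)^2}{\alpha(i)\beta(j)}\ \le\ R\theta^3\sum_{(i,j)\in E}\frac{\pi(i)}{\alpha(i)}\,\pi(j)\,\frac{\pi_2(i,j)}{\beta(j)}\ \le\ 2R\theta^2.\tag{2}$$
Note that $\theta$ and $E$ do not depend on $\varphi$.

**Step ②: the return matrix.** For $j,j'$ in the support of $\beta$, let $T(j,j')$ be the total $M$-weight of the walks from $j$ to $j'$ whose last edge, and no other, lies in $E$.

Splitting off the last edge gives $T=NG$. Here $G(i,j')=\pi_2(i,j')e^{-\varphi(j')}/\alpha(i)$ on $E$, and is zero elsewhere. The entry $N(j,i)$ is non-negative, and is at most the probability that the first $E$-edge used by the chain started at $j$ leaves $i$.

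The rows of $N$ thus sum to at most one. Further, $\sum_j\beta(j)N(j,i)\le\alpha(i)$: by stationarity, the left side is at most the probability that the current edge is in $E$, leaves $i$, and is preceded at some time by another $E$-edge. By Cauchy–Schwarz, every real vector $f$ then satisfies
$$\sum_j\beta(j)\,(Nf)(j)^2\le\sum_i\alpha(i)f(i)^2 .$$

Read $\alpha$ and $\beta$ as diagonal matrices on their supports. We have shown that $\beta^{1/2}N\alpha^{-1/2}$ has operator norm at most one. By (2), $\alpha^{1/2}G\beta^{-1/2}$ has squared Frobenius norm at most $2R\theta^2$. Their product is similar to $T$. Schur's inequality bounds the sum of a matrix's squared eigenvalue moduli by its squared Frobenius norm, so the eigenvalues of $T$ satisfy
$$\sum_\lambda|\lambda|^2\le2R\theta^2.\tag{3}$$

Let $\lambda_1$ be the Perron eigenvalue of $T$. Since $\varphi>0$, we have $\lambda_1<1$. Start the chain from $\beta/\theta'$, and charge $\varphi(j)$ whenever it enters $j$. By Kac's formula, the state after each $E$-edge again has distribution $\beta/\theta'$, and the expected cost from one $E$-edge to the next is $\kappa/\theta'$. Jensen's inequality gives $(\beta/\theta')T^k\mathbf 1\ge e^{-k\kappa/\theta'}$ for all $k$. Hence $\lambda_1\ge e^{-\kappa/\theta'}$, and so $1-\lambda_1\le2\kappa/\theta$.

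**Step ③: summing traces.** For complex $|z|<1$, we have $\operatorname{Re}\frac{z^2}{1-z}\ge-6|z|^2$. This is immediate when $|z|\le\frac12$. Otherwise, it follows from $\frac{z^2}{1-z}=\frac1{1-z}-1-z$ and $\operatorname{Re}\frac1{1-z}\ge\frac12$.

The trace of $T^k$ is the $M$-weight of the closed walks which use exactly $k$ edges of $E$ and end with one. Using (3),
$$\sum_{k\ge2}\operatorname{tr}M^k\ \ge\ \sum_{k\ge2}\operatorname{tr}T^k\ =\ \sum_\lambda\operatorname{Re}\frac{\lambda^2}{1-\lambda}\ \ge\ \frac1{1-\lambda_1}-2-12R\theta^2 .$$
As $R\theta^2\ge1$, this is at least $\theta/(2\kappa)-14R\theta^2$. ∎

## C Proof of Lemma 4

Fix $\mathbf m$ and $\Lambda\ge2$. For $\sigma\ge0$, define a matrix indexed by pairs of a subword and a hidden state:
$$A_\sigma\big((u,\zeta),(v,\zeta')\big)=\mathbb 1\{\langle u,v\rangle\text{ is canonical}\}\;P_v(\zeta,\zeta')\;e^{-\sigma d(v)} .$$
Let $\mu_*$ be the least entry of $\mu$. Both $\operatorname{tr}P_x$ and every entry of $P_x$ are at most $p(x)/\mu_*$.

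We ① bound the traces of $A_\sigma$, ② extract a Markov chain from a hypothetical large eigenvalue, ③ reach a contradiction through Lemma 3, and ④ deduce the lemma. Unless stated otherwise, constants depend only on the source.

**Step ①: closed walks are scarce.** We claim that there is a $C_1\ge1$ such that, for $1/\Lambda\le\sigma\le1$ and $\eta>0$,
$$\sum_{k\ge2}e^{-\eta k}\operatorname{tr}A_\sigma^k\ \le\ \frac{C_1}{\eta\sigma\Lambda}+C_1\ln\Lambda .\tag{4}$$

For $k\ge2$, call $(u_1,\dots,u_k)$ a **cycle** if all its adjacent pairs, including $\langle u_k,u_1\rangle$, are canonical. Write $x=u_1\cdots u_k$. Then
$$\operatorname{tr}A_\sigma^k=\sum_{\text{cycles of length }k}\operatorname{tr}(P_x)\,e^{-\sigma\sum_id(u_i)} .\tag{5}$$
By Lemma 1, a cycle is the tokenisation of $x$. Each string $x$ thus arises from at most one cycle.

A non-primitive string of length $\ell$ is determined by a prefix of length at most $\ell/2$. By (F1), such strings have total probability at most $\ell e^{-a_0\ell/2}$. Summing over $\ell$, they contribute $O(1)$ to (4).

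Now take a cycle of length $k$ with primitive $x$. By Lemma 1, every power of $x$ is tokenised by repeating the cycle. The set $\Gamma$ of Lemma 2 therefore consists exactly of the cycle's $k$ boundaries. The same reasoning applies to any cycle which spells a rotation of $x$, so that cycle is a cyclic shift of ours. Hence only $k$ of the $|x|$ rotations of $x$ arise from cycles, and they contribute equally to (5).

We spread their contribution evenly over all rotations $x'$. Each has $\operatorname{tr}P_{x'}=\operatorname{tr}P_x$ and, by (1),
$$|\iota(x')-k\Lambda|\ \le\ \sum_i|\iota(u_i)-\Lambda|+(k+1)b\ \le\ \sum_id(u_i).$$
The primitive part of (5) is thus at most
$$\frac1{\mu_*}\sum_{x'\in\Sigma^+}\frac{k}{|x'|}\;p(x')\,e^{-\sigma|\iota(x')-k\Lambda|}.$$
We split this sum in two.

- If $\iota(x')\ge k\Lambda/2$, then $k/|x'|\le2a_1/\Lambda$. By (F2), these terms total $O(1/(\sigma\Lambda))$.
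- Otherwise, $|x'|\le k\Lambda/(2a_0)$ and the exponential is at most $e^{-k/2}$. Since $p$ sums to one on each length, these terms total $O(ke^{-k/2}\ln(k\Lambda))$.

Summing over $k$, with $\sum_{k\ge2}e^{-\eta k}\le1/\eta$, proves (4).

**Step ②: a chain with little mutual information.** Let $\delta=\varepsilon\sqrt\Lambda$, where $\varepsilon\le1$ is chosen below and $\Lambda$ is large enough that $\delta\ge1$. Let $\rho$ be the spectral radius of $A_{1/\Lambda}$. Suppose, for a contradiction, that
$$\rho\ge e^{-\delta/\Lambda}.\tag{6}$$
Restrict to an irreducible diagonal block with spectral radius $\rho$, and let $f$ be its positive right eigenvector. Then
$$Q(i,j)=\frac{A_{1/\Lambda}(i,j)\,f(j)}{\rho\,f(i)}$$
is stochastic and irreducible. Let $\pi$ be its stationary distribution, and let $\bar d$ and $\bar\iota$ be the means of $d(v)$ and $\iota(v)$ under $\pi$.

We first bound $\bar d$. If $L$ is the length of the longest subword, then (5) gives $\operatorname{tr}A_0^k\le kL/\mu_*$. So $A_0$ has spectral radius at most one. On our block, $A_0$ is similar to $\rho\,Q\operatorname{diag}(e^{d/\Lambda})$, whose spectral radius is at least $\rho e^{\bar d/\Lambda}$ by Jensen's inequality. With (6), this gives $\bar d\le\delta$.

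Next, we bound the chain's entropy rate. The terms in $f$ cancel by stationarity, so
$$-\mathbb E\ln Q(i,j)\ =\ -\mathbb E\ln P_v(\zeta,\zeta')+\bar d/\Lambda+\ln\rho\ \ge\ \bar\iota+\ln\mu_*-1 .$$
By (F2), the weights $p(v)e^{-d(v)/\delta}$ sum to $O(\delta)$ over all states. Gibbs' inequality then gives
$$\mathrm{Ent}(\pi)\le\bar\iota+\bar d/\delta+\ln O(\delta).$$
The mutual information $I$ is $\mathrm{Ent}(\pi)$ minus the entropy rate. Hence $R=e^{I+4}\le C_2\delta$, for a constant $C_2$ which does not depend on $\varepsilon$.

**Step ③: the contradiction.** Take $\theta$ from Lemma 3, and set
$$\sigma=\frac{12C_1}{\theta\Lambda},\qquad\varphi(v,\zeta)=\sigma\big(d(v)+2\delta\big).$$
Since $(C_2\delta)^{-1/3}\le\theta\le1$, we have $1/\Lambda\le\sigma\le1$ for large $\Lambda$. The mean cost is $\kappa\le3\sigma\delta$.

The factors $f$ cancel along closed walks, and $\rho^{-1}\le e^{\sigma\delta}$ by (6). The matrix $M$ of Lemma 3 thus satisfies
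$$\operatorname{tr}M^k\le\rho^{-k}e^{-2\sigma\delta k}\operatorname{tr}A_\sigma^k\le e^{-\sigma\delta k}\operatorname{tr}A_\sigma^k .$$
Combining Lemma 3 with (4) at $\eta=\sigma\delta$, we get
$$\frac{\theta}{6\sigma\delta}-14R\theta^2\ \le\ \frac{C_1}{\sigma^2\delta\Lambda}+C_1\ln\Lambda\ =\ \frac{\theta}{12\sigma\delta}+C_1\ln\Lambda .$$
Substitute the value of $\sigma$ and divide by $\theta^2\ge R^{-2/3}$. This leaves
$$\frac{\Lambda}{144\,C_1\delta}\ \le\ 14\,C_2\delta+C_1(C_2\delta)^{2/3}\ln\Lambda .$$
The last term is $O(\Lambda^{1/3}\ln\Lambda)$. If $\varepsilon^2<1/(2016\,C_1C_2)$, the inequality fails for all $\Lambda$ above a threshold $\Lambda_0$ which depends only on the source. For such $\Lambda$, we conclude that $\rho<e^{-\delta/\Lambda}$.

**Step ④: returning to the text.** All adjacent pairs in an output are canonical. Therefore,
$$Z:=\sum_{x\in\Sigma^+}p(x)\exp\Big(\frac1\Lambda\sum_{v\in\mathtt{tok}_\uparrow[\mathbf m](x)}\big(\delta-d(v)\big)\Big)\ \le\ \sum_{k\ge1}e^{k\delta/\Lambda}\;\mathbf 1^{\!\top}A_{1/\Lambda}^{k-1}\mathbf 1\ <\ \infty .$$
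Keep only the strings of length $n$ and apply Jensen's inequality. This gives $\mathbb E\sum_v(\delta-d(v))\le\Lambda\ln Z$, which is the lemma with $C_{\mathbf m,\Lambda}=\Lambda\ln Z$. ∎

## D Proof of Lemma 7

We show that ① probes are plentiful, ② an idealised front moves quickly, ③ the construction follows this front, and ④ few seeds cover the text. We then ⑤ count subwords. Throughout, $g$ is large. Every subword lies in $\mathcal S_\Lambda$, and so has length at most $\Lambda/a_0$.

For an occurrence $y$ of a probe, let $f(y)$ be the number of consecutive fillers directly to its left before the first tick. Call $y$ **sturdy** if $f(y)\ge g^2$. There are fewer than $g^4$ ticks, so each probe rings at most $g^2$ times.

**Step ①: probes are plentiful.** Take a position $z$ whose **window** $[z-\Lambda^2,z+\Lambda^2]$ lies inside the text. We claim that, for a constant $\gamma>0$, the following hold with probability $1-e^{-\Omega(g)}$.

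- **(R1)** Every interval in the window of length $m\ge g^3/(2a_1)$ contains at least $\gamma m/g^2$ sturdy probes.
- **(R2)** The probes in the window are pairwise different strings.

Let $J=\lceil2e^{a_1}\rceil$ and $\varepsilon_0=e^{-b}/(2J+10)$. Divide the text into cells, each made of $J+5$ segments of length $g^2$. Call a cell *good* if:

1. it contains exactly one occurrence of the marker;
2. this occurrence starts in segment $J+3$; and
3. segments $3$ to $J+2$ contain at least $g^2$ ones.

In a good cell, the marker grows into a probe inside the cell. Any earlier subword that begins with a marker starts before the cell, and so ends by segment $2$. Each $1$ in segments $3$ to $J+2$ therefore starts its own filler, and the probe is sturdy.

The marker's probability $p_*$ lies between $e^{-a_1}\varepsilon_0/g^2$ and $\varepsilon_0/g^2$, and two markers cannot overlap. By (F4), the first two conditions hold with probability at least
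$$g^2p_*\big(1-(J+5)g^2e^bp_*\big)\ \ge\ e^{-a_1}\varepsilon_0/2 .$$
The third fails with probability $e^{-\Omega(g^2)}$, since each character is $1$ with conditional probability at least $e^{-a_1}$. By (F4) again, a cell is good with probability bounded below by a positive constant, whatever precedes it. Chernoff's bound and a union bound over the polynomially many (in $g$) intervals give (R1).

For (R2), the $g^2$ characters at a given position repeat a given earlier, disjoint block with probability at most $e^{-a_0g^2}$. A union bound over pairs of positions finishes the claim.

**Step ②: the idealised front is fast.** Call a probe $y$ **live** at tick $t$ if it is sturdy, or if it rings at most $f(y)$ times in ticks $1,\dots,t$. Define the **successor** of a pair $(x,t)$ to be $(y,t+\omega)$. Here $y$ is the leftmost probe that is live and a stop for $x$ at tick $t$, and $\omega$ is its wait. Iterating gives the **trajectory** of $(x,t)$, which we allow to run past the last tick. It depends only on the text and the phases.

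Fix a text satisfying (R1) and (R2), and a probe $x$ within $\Lambda^2/2$ of $z$. By (F1), zone $i<h$ spans at least $g^4/(2^{i+2}a_1)$ positions, and zone $h$ spans at least $g^3/(2a_1)$. By (R1), zone $h$ contains a sturdy probe, so the successor exists. Each step advances at most $\Lambda/a_0$ characters. The first $g^4$ steps thus stay well inside the window, and the same reasoning applies to each of them.

By (R2), the phases in the window are independent and uniform. Reveal them from left to right. Given $x$ and $t$, whether $y$ is a live stop depends only on the phase of $y$. When a successor is found, all phases to its right are therefore still unrevealed.

Zone $i<h$ contains at least $\gamma g^2/(2^{i+2}a_1)$ sturdy probes, and each is a stop with probability $B_12^i/g^2$. The search passes this zone with probability at most $e^{-\gamma B_1/(4a_1)}$. We fix the integer $B_1$ to make this at most $1/4$. Conditionally on the earlier steps, each wait then satisfies
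$$\mathbb E\,\omega\ \le\ \sum_{i<h}4^{-i}B_12^i+4^{-h}g^2\ \le\ 2B_1+1 .$$

Put $B_3=4(2B_1+1)$. As $\omega\le g^2$, we have $\mathbb E\,e^{\omega/g^2}\le1+2\,\mathbb E\,\omega/g^2\le e^{B_3/(2g^2)}$. By Markov's inequality, the first $\lfloor\tau_r/B_3\rfloor$ waits sum to $\tau_r$ or more with probability at most $e^{-\tau_r/(2g^2)}\le e^{-g/2}$. A union bound shows that the following holds with probability $1-e^{-\Omega(g)}$.

- **(R3)** For every probe $x$ within $\Lambda^2/2$ of $z$, every tick $t\le g^4$ and every epoch $r$, the first $\lfloor\tau_r/B_3\rfloor$ waits on the trajectory of $(x,t)$ sum to less than $\tau_r$.

Call $z$ **regular** if its window lies inside the text and (R1)–(R3) hold. Regularity does not depend on the seed bits. The expected number of irregular positions is $ne^{-\Omega(g)}+O(\Lambda^2)$.

**Step ③: the construction follows trajectories.** In this step we consider subwords within $\Lambda^2/2$ of a regular position. Note that closed subwords never change.

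*Feeding.* Feeding only removes the gap at the left end of a hungry subword, and it removes at most one gap per ring of the leader. A gap between a probe $y$ and the previous probe can be removed in this way only by a subword led by $y$. So $y$ must absorb its $f(y)$ fillers, one per ring, before it can join the previous probe.

A sturdy probe in a small or hungry subword is consequently always its leader. Such a subword thus contains at most one sturdy probe, and by (R1) it is shorter than $g^3$. In particular, the requirement $uv\in F$ never prevents feeding.

Hence, when the leader of a small subword rings, exactly one of two things happens. If the left neighbour is closed, the subword stays hungry and wakes. Otherwise, the gap at its left end is removed. It follows that:

(∗) After the feeding in tick $t$, a probe in a small subword is its leader if and only if it is live at $t$.

*Growing.* Let $U$ wake at tick $t$ with leader $x$. Zone $h$ of $x$ contains a sturdy probe. The subword containing that probe is either not small or led by a stop, so $U$ never absorbs it. Further, $U$ starts fewer than $g^3$ characters before $x$. Every join that the rule asks of $U$ therefore gives information at most $a_1g^3+\Lambda-g^4\le\Lambda$, and lies in $F$. By Lemma 6, $U$ ends the tick in one of two ways.

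- $U$ is **full**: its right neighbour is small and is led by a stop $y$. Then $U$ covers the text from $x$ to within $g^3$ characters of $y$, so
$$\iota(U)\ge\Lambda-2g^4-a_1g^3\ge\Lambda-3g^4.$$
By (∗), $y$ is the leftmost live stop, and so is the probe in the successor of $(x,t)$. Unless it is seeded first, the subword led by $y$ wakes when $y$ next rings, which is the successor's tick.
- $U$ is **blocked**: its right neighbour $V$ woke at tick $t$ or earlier. Then $V$ was seeded. Otherwise, its left neighbour would already have been closed when $V$ woke, and could not be $U$.

**Step ④: few seeds cover the text.** Let $z$ be regular, and put $D_r=\tau_r\Lambda/(4B_3a_1)$. Suppose that a sturdy probe $x$ inside $[z-D_r,z)$ has seed bit $r$ set. We claim that $z$ lies in a closed subword at the end of epoch $r$.

Assume not, and let $t_r$ be the epoch's first tick. By the end of tick $t_r$, probe $x$ lies in a closed subword. At the end of the epoch, take the maximal run of consecutive closed subwords containing $x$, and let $U_0$ be its last member. It ends before $z$. Its right neighbour is small, so it is full.

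If $U_i$ woke after tick $t_r$, then it was not seeded. Its left neighbour $U_{i+1}$ therefore closed at an earlier tick, and is full. Continue in this way until reaching a subword $U_k$ which woke at a tick $t\le t_r$. As $k<g^4$, all these subwords lie within $O(\Lambda^{3/2})$ of $z$, so Step ③ applies to them.

By Step ③, the leaders and waking ticks of $U_k,\dots,U_0$ follow a trajectory. Its next tick falls after the epoch, since the right neighbour of $U_0$ is still small. Its first $k+1$ waits thus sum to at least $\tau_r$. By (R3),
$$k\ge\lfloor\tau_r/B_3\rfloor\ge\tau_r/(2B_3).$$

The subwords $U_{k-1},\dots,U_0$ woke after $t_r$, so none contains $x$, and they all lie between $x$ and $z$. Being full, each has length at least $\Lambda/(2a_1)$. Their total length is then at least $D_r$, which contradicts the position of $x$. This proves the claim.

Now condition on the text and the phases. By (R1) and (R2), the probability that no sturdy probe in $[z-D_r,z)$ has bit $r$ set is at most
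$$\exp(-q_r\gamma D_r/g^2)=\exp\big(-\gamma B_2/(4B_3a_1)\big).$$
We fix $B_2$ to make this at most $2^{-12}$. Bits of different epochs are independent. So a regular position is outside all closed subwords after epoch $r$ only on an event which depends on bits $1,\dots,r$ alone and has probability at most $2^{-12r}$.

**Step ⑤: counting subwords.** We first count seeded subwords. The text has at most $n/g^2$ probes. By Step ④, one that starts at a regular position leads a subword seeded in epoch $r$ with probability at most $q_r2^{-12(r-1)}$. The expected number of seeded subwords is thus at most
$$\frac n{g^2}\sum_{r=1}^h\frac{B_2\,g^2\,2^r}{\Lambda g^4}\,2^{-12(r-1)}+ne^{-\Omega(g)}+O(\Lambda^2)\ =\ O(n\Lambda^{-3/2}),$$
where we used $n\ge\Lambda^4$. Every subword in the final output is of one of four kinds.

1. It starts at an irregular position. There are $O(n\Lambda^{-3/2})$ of these in expectation.
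2. It starts at a regular position and is small. By Step ④, there are at most $n2^{-12h}=ng^{-12}=O(n\Lambda^{-3/2})$ of these in expectation.
3. It starts at a regular position and is blocked. Its right neighbour is then seeded, so there are $O(n\Lambda^{-3/2})$ of these in expectation.
4. It starts at a regular position and is full. If there are $T$ of these, they cut the text into at most $2T+1$ pieces. By (1), $T(\Lambda-3g^4-2b)\le\iota(\mathbf C_n)$.

By (F3), the expected total is at most
$$\frac{nH+b}{\Lambda-3g^4-2b}+O(n\Lambda^{-3/2})\ \le\ \frac{nH}{\Lambda-O(\sqrt\Lambda)} .$$
This expectation is over both the text and the labels. Some fixed choice of labels does at least as well, and it gives the required merge sequence. ∎

## E Proof of Theorem 2

*Part (i).* Let $F$ be the set of non-empty substrings of the strings $uv$ with $u,v\in\mathcal S$. Then $|F|\le3L^2|\mathcal S|^2$. Apply the rule that joins every pair.

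Suppose that $\mathtt{tok}_\to[\mathcal S]$ splits a string into $t$ subwords, and that our merges split it into $T$. Group the $t$ subwords in twos, which gives $\lceil t/2\rceil$ blocks. By Lemma 6, no two adjacent bottom-up subwords lie inside one block. Each of $\lfloor T/2\rfloor$ disjoint adjacent pairs thus has a block boundary in its interior. Hence $\lfloor T/2\rfloor\le\lceil t/2\rceil-1$, and so $T\le2\lceil t/2\rceil-1\le t$.

*Part (ii).* Take a large $L$, and put $\ell=2L-1$ and $N=2^{\ell+2}$. The dataset contains $x^N$ for each primitive $x\in\{0,1\}^\ell$; there are at least $2^{\ell-1}$ such strings. The vocabulary contains all non-empty binary strings of length at most $L$, so $K=2^{L+1}-4$. It splits each string in the dataset into at most $(2-1/L)N+1$ subwords.

Consider any sequence of $K'\le2^{\ell-1}/(4L\ell)$ merges. At most $\ell K'$ of the strings $x$ have a rotation in its vocabulary, which is a fraction of at most $1/(4L)$. For every other $x$, Lemma 2 gives $|\Gamma|\ge2$, so $x^N$ is split into at least $2(N-4K'-2)$ subwords. The mean number of subwords per string is thus at least
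$$\Big(2-\frac1{2L}\Big)(N-4K'-2)\ >\ \Big(2-\frac1L\Big)N+1 .$$
Matching the vocabulary therefore takes more than $2^{\ell-1}/(4L\ell)=\Omega(K^2/\ln^2K)$ merges. ∎
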